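# The Optimal Residual Tracking Error of Networked Control Systems with Separate Convex-Cell Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the residual tracking error can be made when a plant and its reference are quantized separately. We consider single-input systems in companion form, near an operating point where there is one unstable mode $\lambda$ and the position nonlinearity has a nonzero second derivative. The reference has amplitude $b$ and is driven by a feedforward input unknown to the encoders and the feedback controller. Each encoder reads periodic samples of only one of the two states, has convex quantization cells, and may have unlimited memory. The controller is arbitrary and acts through a zero-order hold. If the smaller data rate is $\rho\lambda$ with $\rho>1$, the optimal uniform ultimate tracking error is, up to constant factors as $b\to0$,
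$$b\,\big(b\ln(1/b)\big)^{\rho+1/\rho-2}.$$
Hence no finite rate gives uniform asymptotic tracking in this class, although every rate above $\lambda$ does so for the linearized plant. The result is illustrated on a robot arm.

## I. Introduction

In networked and quantized control systems (NQCS), measurements reach the controller as finite strings of symbols. For stabilization, this need not cost any asymptotic accuracy. A quantizer can zoom in as the state converges [2], and for linear plants any data rate above the sum of the unstable eigenvalues suffices [3], [4]. Tracking is different, because the measured signals keep moving while only their difference should vanish.

Emulation-based results on networked tracking therefore bound the error in terms of network-induced errors [5]. Ren and Xiong [6] include quantizers by quantizing the difference of the two outputs, and treat separate outputs for convergent references. Ren, Dimarogonas and Jungers [1] quantize the plant and reference outputs separately, and add multiple networks and event-triggered mechanisms (ETMs). Even when the feedforward input is delivered exactly, their Theorem 1 leaves a residual term $\varphi_2(\|e_{\rm r}\|)$, where $e_{\rm r}$ is the network-induced error of the reference. Zooming in on the origin cannot remove it, since a persistent reference would saturate the quantizer. Exact tracking at a finite rate is possible for autonomous references [7]. A reference with an unknown input cannot, in general, be reconstructed exactly at a finite rate [8], but this does not settle the question, because tracking does not require reconstruction.

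In this paper, we find how far the residual term can be reduced, for the systems and encoders described in the abstract. Our first contribution is a lower bound that holds for every controller and every pair of separate encoders with convex cells. The class includes adaptive zooming, differential coding, refinement of old samples and local threshold triggers. Our second contribution is a scheme that attains the bound up to a constant factor, including its logarithmic term. The lower bound does not cover encoders with nonconvex cells, or general devices that compare the two unquantized signals.

Section II fixes notation, and Section III states the problem. Section IV derives a sampled-data model. Section V contains the construction and both bounds. An example and conclusions follow in Sections VI and VII.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, the sum of absolute entries is $\|\cdot\|_1$, and $\iota_j$ is a coordinate vector. The letters $c,C$ denote positive constants that may change between lines and never depend on $b$ or on the scheme. The *oscillation* of a function on a set is its supremum minus its infimum. We use three elementary facts.

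**(F1)** If a unit cube is partitioned into at most $J$ convex sets and $z$ is uniformly distributed, the expected reciprocal volume of the set containing $z$ is at most $J$.

**(F2)** A convex subset of a unit cube with volume $V$ has, parallel to any coordinate subspace, a section of volume at least $V$. This is Fubini's theorem.

**(F3)** Such a set contains two points differing by $\sigma h$ whenever $0<\sigma\|h\|_1<V$. Indeed, the projection of the cube along $h$ has volume at most $\|h\|_1/|h|$.

## III. Problem Formulation

### A. Tracking Problem of NQCS

Consider the plant and the reference system
$$
\dot x_{\rm p}=Fx_{\rm p}+B\big(g(q_{\rm p})+u_{\rm f}+u_{\rm c}\big),\qquad
\dot x_{\rm r}=Fx_{\rm r}+B\big(g(q_{\rm r})+u_{\rm f}\big). \tag{1}
$$
The pair $(F,B)$ is in controller canonical form, so each state is $x=(q,\dot q,\dots,q^{(n-1)})$, with $n\ge1$. The feedforward input $u_{\rm f}$ acts directly on both systems, and $u_{\rm c}$ is the feedback input. The tracking error is $\eta:=x_{\rm p}-x_{\rm r}$. The sampling times are $t_k=kT$, and we set $\Phi:=e^{FT}$ and $\Gamma:=\int_0^Te^{Ft}B\,dt$.

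**Assumption 1.** The function $g$ is $C^2$ and globally Lipschitz, with $g(0)=g'(0)=0$ and $g''(0)\ne0$. The matrix $F$ has a simple eigenvalue $\lambda>0$, and its other eigenvalues have negative real parts. The pair $(\Phi,\Gamma)$ is controllable.

Let $\mathbf e$ be a unit eigenvector for $\lambda$, and put $A:=e^{\lambda T}$. A *run of amplitude $b$* is a closed-loop solution with piecewise continuous $u_{\rm f}$, with $|x_{\rm p}(0)|\le b$, and with $|x_{\rm r}(t)|,|u_{\rm f}(t)|\le b$ for all $t\ge0$.

### B. Information Transmission over Two Networks

Each system has its own encoder and network. At $t_k$, the encoder $\star\in\{{\rm p},{\rm r}\}$ emits a symbol that is a function of $(x_\star(t_0),\dots,x_\star(t_k))$. Silence counts as a symbol.

A *cell of order $k$* is the set of histories in $\mathbb R^{n(k+1)}$ that produce a given string of symbols. The empty string gives a single cell of order $-1$. The *descendants* of a cell are the cells whose strings extend its string. Fix $K\ge2$ and rates $R_{\rm p},R_{\rm r}$, in nats per unit time.

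**Assumption 2.** All cells are convex. Each cell of order $k$ of the encoder $\star$ has at most $Ke^{R_\star Tj}$ descendants of order $k+j$, for all $j\ge1$.

Convexity holds whenever the symbols record comparisons of affine functions of stored samples with thresholds. The functions and thresholds may depend arbitrarily on time and on earlier outcomes. Uniform zoom quantizers, differential coders, Round-Robin scheduling and local triggers built from such comparisons are of this form.

The controller applies $u_{\rm c}=u_k$ on $[t_k,t_{k+1})$, where $u_k$ is any function of all symbols emitted up to $t_k$. A *scheme* consists of two encoders and a controller, all of which may depend on $b$. Its residual error is
$$E(b):=\limsup_{t\to\infty}\ \sup_{\text{runs of amplitude }b}|\eta(t)|. \tag{2}$$
This is the quantity that an input-to-state stability estimate bounds. Let $E^*(b)$ be its infimum over all schemes satisfying Assumption 2. Throughout,
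$$R:=\min\{R_{\rm p},R_{\rm r}\},\qquad \rho:=R/\lambda>1,\qquad M:=e^{RT}=A^\rho,\qquad \kappa:=\rho+\rho^{-1}-2 .$$

## IV. Development of Sampled-Data Model

Write $\eta_k:=\eta(t_k)$ and $\zeta_k:=|\eta_k|+|u_k|$. Subtracting the equations in (1) gives
$$\eta_{k+1}=\Phi\eta_k+\Gamma u_k+w_k, \tag{3}$$
where $w_k$ is the response to $g(q_{\rm p})-g(q_{\rm r})$ over one period. Gronwall's inequality and the bound $|g'(q)|\le C|q|$ yield
$$\sup_{t_k\le t\le t_{k+1}}|\eta(t)|\le C\zeta_k,\qquad |w_k|\le C(b+\zeta_k)\zeta_k. \tag{4}$$

Conversely, the motion of the reference between samples can produce any $w_k$ of relative size $cb$, whatever the reference samples are.

**Lemma 1.** There is $\theta\in(0,1)$ such that the following holds for all small $b$, with $\delta:=\theta b$. Suppose that
$$|r|,|r'|\le2\delta,\qquad |\eta_0|+|u|\le\delta,\qquad |w|\le\delta|\eta_0|.$$
Then some continuous $u_{\rm f}$ on $[0,T]$, together with $u_{\rm c}\equiv u$, steers $(x_{\rm r},\eta)$ from $(r,\eta_0)$ to $(r',\Phi\eta_0+\Gamma u+w)$ while keeping $|x_{\rm r}|,|u_{\rm f}|\le b$.

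*Proof.* Every $q\in C^n[0,T]$ is the position of a reference trajectory with $|x_{\rm r}|+|u_{\rm f}|\le C\|q\|_{C^n}$. Let $q^0$ be the Hermite polynomial with boundary data $r,r'$, so that $\|q^0\|_{C^n}\le C\theta b$. Put $\zeta:=|\eta_0|+|u|$. If $\zeta=0$, take $q=q^0$.

Otherwise, let $\zeta\psi(t)$ be the first component of the solution of $\dot{\bar\eta}=F\bar\eta+Bu$, $\bar\eta(0)=\eta_0$. The function $\psi$ is analytic, and it is not identically zero because $(F,B)$ is in canonical form. Put
$$\beta(t):=e^{F(T-t)}B,\qquad \chi(t):=t^n(T-t)^n,\qquad W:=\int_0^T\chi\psi^2\beta\beta^{\rm T}dt .$$
Controllability of $(F,B)$ makes $W$ positive definite. Since $(\eta_0,u)/\zeta$ ranges over a compact set, $\|W^{-1}\|\le C$ and $\|\psi\|_{C^n}\le C$.

For $p\in\mathbb R^n$ with $|p|\le\sqrt\theta\,b$, take $q=q^0+\chi\psi\beta^{\rm T}p$. This function has the required boundary data, and it respects the amplitude bounds if $\theta$ is small. The first component $\tilde q$ of $\eta$ equals $\zeta\psi+O(b\zeta)$. Hence, uniformly as $b\to0$,
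$$g(q+\tilde q)-g(q)=\tilde q\big[g''(0)(q+\tilde q/2)+o(b)\big]=\zeta\big[g''(0)\chi\psi^2\beta^{\rm T}p+O(\theta b)+o(b)\big].$$
Integrating against $\beta$ gives
$$\eta(T)-\Phi\eta_0-\Gamma u=\zeta\,[g''(0)Wp+\mathcal E(p)],$$
where $\mathcal E$ is continuous and $|\mathcal E(p)|\le C\theta b+o(b)$. For small $\theta$, and then small $b$, the map $p\mapsto(g''(0)W)^{-1}(w/\zeta-\mathcal E(p))$ sends the ball $|p|\le\sqrt\theta\,b$ into itself. A Brouwer fixed point gives the required $q$. ∎

## V. Main Results

We begin with a geometric property of convex cells, then construct a scheme, and finally prove the matching bounds.

### A. A Property of Nested Convex Cells

Fix integers $1\le m<N$, numbers $P>0$ and $\sigma\in(0,1]$, and $\tau\ge24A^{-N}$. For $0\le k\le N$, let $Q_k:=[0,1]^{k+2}$ have coordinates $z_{-1},z_0,\dots,z_k$, and let it be partitioned into convex cells of order $k$. Suppose that:

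- $Q_0$ is a single cell;
- every cell of order $k\ge1$ projects into a cell of order $k-1$;
- every cell of order $k$ has at most $KM^j$ descendants of order $k+j$.

Define
$$v:=\iota_{-1}+P\sum_{j=1}^NA^j\iota_j,\qquad \tilde v:=\frac P\sigma\,\iota_0+P\sum_{j=1}^NA^j\iota_j, \tag{5}$$
truncated to the relevant coordinates when used in $Q_k$. Below, $v$ will represent an existing uncertainty in the tracking error, and $\tilde v$ a new one created by the nonlinearity.

**Lemma 2.** There is $c_0\in(0,1]$, depending only on $A,\rho,K$, such that the following holds. If
$$P\Big[A^{\kappa N}+\sigma^{-1}\big(M^m+NA^{\max\{\rho-2,0\}N}\big)\Big]\le c_0, \tag{6}$$
then for some $k\in\{m+1,\dots,N\}$ there is a cell of order $k$ that contains:

(a) two points differing by $sv+t\tilde v$, where $|t|\le\tau$ and $s+t=12A^{-k}$;

(b) a section parallel to the last $m$ coordinates, with volume at least $1/(2NKM^m)$.

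*Proof.* Let $z$ be uniform in $Q_N$, and let $\mathcal C_k$ be its cell of order $k$. Define three reciprocals:

- $X_k$, of the volume of $\mathcal C_k$;
- $Y_{jk}$, of the length of its chord through $z$ in direction $\iota_j$, for $1\le j\le k$;
- $V_k$, of the volume of its section through $z$ parallel to the last $m$ coordinates, for $k>m$.

A line in direction $\iota_j$ stays over one cell of order $j-1$. Likewise, the section defining $V_k$ stays over one cell of order $k-m$. Thus (F1) gives
$$\mathbb EX_k\le KM^k,\qquad \mathbb EY_{jk}\le KM^{k-j+1},\qquad \mathbb EV_k\le KM^m. \tag{7}$$
Put $Z_{m+1}:=PX_{m+1}/\sigma$ and, for $k\ge m+2$,
$$Z_k:=\frac P\sigma A^{-2k}X_k+P\sum_{j=1}^k\min\{A^{j-2k}X_k,\ A^{j-k}Y_{jk}\}.$$
By (7), the expectation of the sum over $j$ is at most
$$CA^{(\rho-2)k}\sum_{j=1}^kA^j\min\{1,A^{k-\rho j}\}\le CA^{(\rho-2)k+k/\rho}=CA^{\kappa k},$$
because the terms grow geometrically up to $j=k/\rho$ and decay geometrically afterwards. So (6) gives $\mathbb E\sum_kZ_k\le Cc_0$. By Markov's inequality, we can fix $z$ such that $\sum_kZ_k\le Cc_0$ and $V_k\le2NKM^m$ for all $k>m$. Then (b) holds for every $\mathcal C_k$ with $k>m$.

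Suppose that (a) fails for all these cells. Put $\varepsilon_k:=12A^{-k}$ and $a:=v-\tilde v=\iota_{-1}-(P/\sigma)\iota_0$. The segment $\{\varepsilon_kv-ta:|t|\le\tau\}$ is then disjoint from the convex set $\mathcal C_k-\mathcal C_k$, which has the origin in its interior. Separating the two sets gives a linear functional $\phi_k$ such that:

- $\phi_k(v)=1$;
- its oscillation on $\mathcal C_k$ is at most $\varepsilon_k$;
- $p_k:=\phi_k(a)$ satisfies $|p_k|\le\varepsilon_k/\tau$.

In particular, $|p_N|\le1/2$. We show that $p_k$ must instead stay close to $1$.

By (F2), $|\phi_k(\iota_j)|\le\varepsilon_kX_k$ for every $j$. Hence
$$|1-p_{m+1}|=|\phi_{m+1}(\tilde v)|\le CZ_{m+1}.$$
For $k\ge m+2$, regard $\phi_{k-1}$ as ignoring the last coordinate. Its oscillation on $\mathcal C_k$ is at most $\varepsilon_{k-1}$. The alternating form
$$\Omega(x,x'):=\phi_{k-1}(x)\phi_k(x')-\phi_k(x)\phi_{k-1}(x')$$
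satisfies
$$p_{k-1}-p_k=\Omega(a,v)=\Omega(a,\tilde v)=\frac P\sigma\Omega(\iota_{-1},\iota_0)+P\sum_{j=1}^kA^j\Omega(a,\iota_j).$$

We estimate these terms in two ways. First, $\mathcal C_k$ has a section of area at least $1/X_k$ parallel to any two coordinate directions. The map $(\phi_{k-1},\phi_k)$ sends this section into a rectangle of area $\varepsilon_{k-1}\varepsilon_k$. Hence $|\Omega(\iota_i,\iota_j)|\le\varepsilon_{k-1}\varepsilon_kX_k$. Since (6) implies $P\le\sigma$, also
$$|\Omega(a,\iota_j)|\le2\varepsilon_{k-1}\varepsilon_kX_k.$$
Second, with $\bar p:=\max\{1,\max_k|p_k|\}$, the chord through $z$ gives
$$|\Omega(a,\iota_j)|\le2\bar p\,\varepsilon_{k-1}Y_{jk}.$$

Therefore $|p_k-p_{k-1}|\le C\bar pZ_k$. Summing and taking $c_0$ small gives $|p_k-1|\le\bar p/4$ for all $k>m$. Thus $\bar p\le4/3$ and $p_N\ge2/3$, a contradiction. ∎

### B. Decentralized Encoders and Controller

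The leading digits of a sample mostly describe the reference and say little about $\eta$. It therefore pays to refine one sample for a long time. The term $w_k$ eventually makes that sample obsolete, so a new one must be started periodically.

Let $\pi$ be the row vector with $\pi F=\lambda\pi$ and $\pi\mathbf e=1$, and put $\Pi:=I-\mathbf e\pi$. Choose $\varsigma\in[A/M,1)$ with $\|\Phi^k\Pi\|\le C\varsigma^k$, and a gain $L$ with $(\Phi+\Gamma L)^n=0$. An integer $\nu\ge1$ and a small $\epsilon>0$, both independent of $b$, will be fixed in the proof. Let $J$ be the largest integer with $bJA^J\le\epsilon$, and set
$$\bar s:=\lfloor(1-1/\rho)J\rfloor,\qquad s_i:=\min\{i\nu,\bar s\}.$$

*Encoders.* At step $iJ$, each encoder stores $\pi x_\star(t_{iJ})$. During steps $iJ,\dots,(i+1)J-1$, it describes this number by successive bisection of $[-2|\pi|b,2|\pi|b]$. At step $k$ it sends $\lfloor(k+1)\log_2M\rfloor-\lfloor k\log_2M\rfloor$ bits. Assumption 2 holds with $K=2$.

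*Controller.* For $iJ+s_i\le k<(i+1)J+s_{i+1}$, the controller uses the numbers stored at step $iJ$. Let $D_k$ be the plant midpoint minus the reference midpoint, computed from the bits sent strictly before step $k$. Apply $u_k=L\hat\eta_k$, where
$$\hat\eta_k:=\mathbf e\Big[A^{k-iJ}D_k+\sum_{l=iJ}^{k-1}A^{k-1-l}\pi\Gamma u_l\Big]+\sum_{l=0}^{k-1}\Phi^{k-1-l}\Pi\Gamma u_l. \tag{8}$$
Since only earlier bits are used, arbitrary transmission delays up to $T$ are tolerated.

### C. Tracking Performance Analysis

**Theorem 1.** Let Assumption 1 hold and let $R>\lambda$. There are $b_0,c,C>0$, depending only on $F,g,T,R_{\rm p},R_{\rm r},K$, such that the optimal residual error over the schemes satisfying Assumption 2 obeys
$$c\,b\big(b\ln(1/b)\big)^{\kappa}\le E^*(b)\le C\,b\big(b\ln(1/b)\big)^{\kappa},\qquad 0<b\le b_0. \tag{9}$$
The scheme of Subsection V-B attains the upper bound.

*Proof of the lower bound.* We construct runs that the controller cannot distinguish, and repeatedly double the distance between their tracking errors.

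**Step 1: Reduction.** Let $c_1>0$ be a small constant. If $E(b)\ge c_1b$, the bound holds for small $b$. Otherwise take any $\bar E$ with $E(b)<\bar E\le c_1b$. There is $k_0$ such that every run satisfies $|\eta(t)|\le\bar E$ for $t\ge t_{k_0}$.

Take $x_{\rm r}\equiv0$. Two different initial plant states produce the same symbols up to $t_{k_0}$, and hence the same control. By uniqueness of solutions, their states at $t_{k_0}$ differ. Fix one of these runs with $\eta(t_{k_0})\ne0$, up to time $t_{k_0}$, and renumber $k_0$ as $0$.

Call an encoder of rate $R$ *slow* and the other one *fast*, and put $\bar M:=e^{T\max\{R_{\rm p},R_{\rm r}\}}$. We treat the case where the plant encoder is slow. In the other case, change the signs of $\eta$ and $\Gamma$. Measure states and inputs in units of $\delta=\theta b$.

A *play* of length $\ell$ is a pair $(y,d)\in[0,1]^\ell\times\mathbb R^\ell$. It formally continues the fixed run by $\xi_0=\eta_0$, $d_0=0$ and
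$$\xi_k=\Phi\xi_{k-1}+\Gamma u_{k-1},\qquad \eta_k=\xi_k+d_k\mathbf e. \tag{10}$$
The slow encoder reads $y_k\mathbf e$, the fast encoder reads $(y_k-d_k)\mathbf e-\xi_k$, and the controller responds with $u_k$. The symbols of both encoders form the *transcript*. The play is *legal* if
$$|d_k-Ad_{k-1}|\le\delta|\eta_{k-1}|,\qquad 1\le k\le\ell. \tag{11}$$

Every legal play is realized by a run. To see this, argue by induction in the original units. Suppose the play is realized up to $t_k$, with $|x_{\rm r}(t_k)|\le2\delta$. Hermite interpolation to the origin extends this to a full run, so $|\eta|\le\bar E$ on $[t_k,t_{k+1}]$. Integrating the last component of the error equation gives $|u_k|\le C\bar E$. For small $c_1$, we then have $\zeta_k\le\delta$, and the prescribed $\eta_{k+1}$ has norm at most $\delta$. The prescribed reference sample thus has norm at most $2\delta$, and Lemma 1 realizes the next step.

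Consequently, in the scaled units, legal plays satisfy $|\eta_k|\le\bar E/\delta$.

A transcript $S$ determines the sequence $\xi$. By induction on $k$, a play has transcript $S$ exactly when its two sample sequences, computed with this $\xi$, lie in the two cells named by $S$. Call the sets of $y$ with common slow symbols *slow cells*. We obtain:

- **(P1)** Two plays have the same transcript if they have the same $y-d$ and their vectors $y$ lie in one slow cell.
- **(P2)** The plays with a given transcript form a convex set.
- **(P3)** Legality depends only on $d$ and the transcript.

**Step 2: Bundles.** For a small constant $c_2>0$, set
$$m:=\lfloor c_2\ln(1/\delta)\rfloor,\qquad \tau:=\frac{\delta m}{8A},\qquad N:=\Big\lceil\log_A\frac{24}\tau\Big\rceil,$$
$$\mu:=\frac1{2NK(2M)^m},\qquad \sigma:=\frac{\mu}{2mK\bar M^m}.$$
As $b\to0$, we have $A^N=\delta^{-1+o(1)}$ and $M^m/\sigma\le\delta^{-Cc_2-o(1)}$. Moreover, $\kappa>\max\{\rho-2,0\}$. Hence, for small $c_2$ and then small $b$, we have $1\le m<N$ and $\tau\le1/4$, and the bracket in (6) is at most $2A^{\kappa N}$. Thus (6) holds whenever
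$$P\le c_3\tau^\kappa, \tag{12}$$
for a constant $c_3>0$.

A *bundle of size $P>0$* consists of vectors $y^0,d^0,f\in\mathbb R^\ell$, with $\ell>m$, and a convex set $G\subset\{0\}^{\ell-m}\times[0,1]^m$ of $m$-volume at least $\mu$, such that:

- **(B1)** the points $y^0+\gamma f+\omega$, for $\gamma\in[0,3]$ and $\omega\in G$, lie in one slow cell;
- **(B2)** all plays $(y^0+\gamma f+\omega,\ d^0+\gamma f)$ are legal;
- **(B3)** $f_\ell=P$, and $f_k=Af_{k-1}$ and $d^0_k=Ad^0_{k-1}$ for $\ell-m<k\le\ell$.

A bundle exists. Some slow cell in $[0,1]^{m+1}$ has volume at least $1/(KM^{m+1})$. By (F2), it has a section $z^*+G^*$ of at least that volume, with $G^*\subset\{0\}\times[0,1]^m$. It also has interior points, so it contains points $z$ and $z+6f$, where $f_k=PA^{k-m-1}$ and $P$ is so small that $3f_1\le\delta|\eta_0|$. Take $y^0=(z+z^*)/2$, $d^0=0$ and $G=G^*/2$. The volume of $G$ is at least $\mu$ once $2N\ge M$.

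Steps 3 and 4 turn any bundle whose size satisfies (12) into a bundle of twice the size.

**Step 3: Creating a new uncertainty.** By (P1), the transcript of a play in the bundle does not depend on $\gamma$. Varying $\omega$ changes only the last $m$ fast symbols. By (P2), there is a convex $G'\subset G$ of volume at least $\mu/(K\bar M^m)$ on which the transcript is a fixed $S$.

For these plays, $\eta_k=\xi_k+(d_k^0+\gamma f_k)\mathbf e$ with $\xi$ fixed. For each $k\in\{\ell-m,\dots,\ell-1\}$, the inequality $|\eta_k|\ge f_k/2$ holds throughout $\gamma\in[0,1]$ or throughout $\gamma\in[2,3]$. One of these intervals works for a set $\mathcal I$ of at least $m/2$ indices. Shift $y^0$ and $d^0$ so that this interval is $[0,1]$, and call its parameter $\alpha$. Define
$$h_k:=f_k\,\frac{\#\{i\in\mathcal I:i<k\}}{\#\mathcal I}.$$
Then $h$ is supported on the last $m$ coordinates, $0\le h_k\le f_k$ there, and $h_\ell=P$.

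We claim that
$$d^0+\alpha f+th\ \text{ is legal for the transcript }S\text{ whenever }\alpha\in[0,1],\ |t|\le\tau. \tag{13}$$
For $k\le\ell-m$, condition (11) follows from (B2). For $k>\ell-m$, its left side vanishes unless $k-1\in\mathcal I$. In that case it is at most $2\tau Af_{k-1}/m=\delta f_{k-1}/4$, while $|\eta_{k-1}|\ge(1/2-\tau)f_{k-1}\ge f_{k-1}/4$. This proves (13).

Since $\|h/P\|_1\le m$, (F3) gives two points of $G'$ differing by $\sigma h/P$. Absorb the first point into $y^0$. Then all plays
$$\big(y^0+\alpha f+\beta\sigma h/P,\ \ d^0+\alpha f\big),\qquad \alpha,\beta\in[0,1], \tag{14}$$
have transcript $S$.

**Step 4: Doubling.** Extend $d^0,f,h$ beyond index $\ell$ by multiplying by $A$ at each step. For $z\in Q_k$, put
$$\mathcal Y(z):=\big(y^0+z_{-1}f+z_0\sigma h/P,\ z_1,\dots,z_k\big)\in[0,1]^{\ell+k},$$
where the first block has length $\ell$. The preimages of the slow cells under these affine maps satisfy the hypotheses of Lemma 2. The linear part of $\mathcal Y$ sends $v$ to $f$ and $\tilde v$ to $h$.

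Lemma 2 gives a cell $\mathcal C$ of some order $k>m$. It contains points $z$ and $z+sv+t\tilde v$ as in (a). It also contains a section $z^*+G^*$ as in (b), where the last $m$ coordinates of $z^*$ are zero. Put $\bar z:=(z+z^*)/2$ and define
$$y^{\rm new}:=\mathcal Y(\bar z),\quad d^{\rm new}:=d^0+\bar z_{-1}f,\quad f^{\rm new}:=\frac{sf+th}6,\quad G^{\rm new}:=\frac{G^*}2 .$$
We check that these data form a bundle of length $\ell+k$.

The volume of $G^{\rm new}$ is at least $\mu$. By convexity,
$$\bar z+\tfrac\gamma6(sv+t\tilde v)+\omega\in\mathcal C\qquad\text{for }\gamma\in[0,3],\ \omega\in G^{\rm new}.$$
This gives (B1). Condition (B3) holds because $k>m$, and the new size is $(s+t)PA^k/6=2P$.

For $\gamma=0$, the first $\ell$ steps of each new play have the form (14), so their transcript is $S$. By (P1), the same is true for every $\gamma$. Moreover,
$$d^{\rm new}+\gamma f^{\rm new}=d^0+(\bar z_{-1}+\gamma s/6)f+(\gamma t/6)h .$$
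The coefficient of $f$ is a coordinate of a point of $\mathcal C$, so it lies in $[0,1]$. Thus (13) gives legality up to step $\ell$. Afterwards the left side of (11) is zero. This proves (B2).

**Step 5: Conclusion.** After finitely many doublings there is a bundle of size $P>c_3\tau^\kappa$. For a fixed $\omega$, its plays with $\gamma=0$ and $\gamma=3$ are legal and have the same transcript. Their final errors differ by $3P\mathbf e$. Hence $2\bar E/\delta\ge3c_3\tau^\kappa$. Letting $\bar E$ decrease to $E(b)$ proves the lower bound in (9). ∎

*Proof of the upper bound.* Return to the original units. Take $b$ so small that $\bar s\ge\nu$ and $\varsigma^J\le M^{-2\nu}$. Put $b_i:=bM^{-s_i}$, and for $0\le j<J$ define
$$H_{iJ+j}:=\max\big\{bA^jM^{-\max\{j,s_i\}},\ b_{i+1},\ b\varsigma^{iJ+j}\big\}.$$
For $i\ge1$, the third entry is at most the second. Also $b(A/M)^J\le b_{i+1}\le b_i\le M^\nu b_{i+1}$. It follows that
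$$H_{iJ+j}\le b_iA^{\min\{j,s_i\}}\le b,\qquad H_{k+1}\ge(A/M)H_k. \tag{15}$$

We prove by induction that $\zeta_k\le C_1H_k$, for a constant $C_1$ chosen below. Assume this before step $k$. By (4), $|w_l|\le C_2bH_l$ for $l<k$, where $C_2$ depends on $C_1$. Choose $\nu$ with $C_1M^{-\nu}\le1$. Then $|\eta_{iJ}|\le b$ whenever $0<iJ<k$, so no stored number used so far is outside the quantizer range.

Fix $l\le k$ and put $\tilde\eta_l:=\eta_l-\hat\eta_l$. Let $iJ$ be the storage step used at step $l$, and let $j:=l-iJ<2J$. From (3) and (8),
$$|\pi\tilde\eta_l|\le8|\pi|\,bA^jM^{-\min\{j,J\}}+|\pi|\sum_{l'=iJ}^{l-1}A^{l-1-l'}|w_{l'}|.$$
By (15), $H_{l'}\le b_iA^{l'-iJ}$ for $l'\ge iJ$. The sum is therefore at most
$$2C_2bJ\,b_iA^j\le2C_2\epsilon M^\nu\,b_{i+1}A^{j-J}.$$
Both $bA^jM^{-\min\{j,J\}}$ and $b_{i+1}A^{j-J}$ are at most $H_l$. For $s_i\le j<J$, this is immediate from the definition of $H_l$. For $j\ge J$, we have $j-J<s_{i+1}$, so $H_l\ge b_{i+1}A^{j-J}\ge bA^jM^{-J}$.

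For the stable modes, (3) and (8) give
$$|\Pi\tilde\eta_l|\le Cb\varsigma^l+C\sum_{l'<l}\varsigma^{l-1-l'}|w_{l'}|.$$
Put $\Delta:=\lfloor l/J\rfloor-\lfloor l'/J\rfloor$, so that $l-l'\ge(\Delta-1)J$. Then
$$H_{l'}\le A^JM^{\nu(\Delta+1)}H_l\le A^JM^{2\nu}\varsigma^{-(l-l')/2}H_l .$$
Hence $|\Pi\tilde\eta_l|\le C(1+C_2\epsilon M^{2\nu})H_l$.

Choose $\epsilon$ with $C_2\epsilon M^{2\nu}\le1$, and take $b\le1/C_2$. Then $|\tilde\eta_l|\le CH_l$ for $l\le k$ and $|w_l|\le H_l$ for $l<k$, with $C$ independent of $C_1$ and $\nu$. The closed loop is
$$\eta_{l+1}=(\Phi+\Gamma L)\eta_l-\Gamma L\tilde\eta_l+w_l,\qquad u_l=L(\eta_l-\tilde\eta_l).$$
Nilpotency, the bound $|\eta_0|\le2H_0$ and the second part of (15) give $\zeta_k\le C_3H_k$, with $C_3$ independent of $C_1$ and $\nu$. Taking $C_1=C_3$ closes the induction. The constants are chosen in the order $C_1,\nu,\epsilon,b_0$.

Once $s_i=\bar s$, (4) and (15) give
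$$|\eta(t)|\le Cb(A/M)^{\bar s}\le CbA^{-\kappa J},$$
since $(\rho-1)(1-1/\rho)=\kappa$. Maximality of $J$ gives $A^{-J}\le Cb\ln(1/b)$, which completes the proof. ∎

Raising the rates or lowering $b$ cannot increase $E^*(b)$. Theorem 1 therefore implies $E^*(b)>0$ for every $b>0$ and all finite rates. The nonlinearity is responsible for this. If $g\equiv0$, then $w_k=0$, and using (8) with $i=0$ while refining the first sample forever gives exponential tracking for every $R>\lambda$.

The theorem also limits the gain in [1, Theorem 1]. Suppose that schemes in our class satisfy such an estimate for all small $b$, with $e_{\rm f}=0$, $\|e_{\rm r}\|\le Cb$ and a common $\varphi_2$. Then, for small $s$,
$$\varphi_2(s)\ge c\,s^{\rho+1/\rho-1}\big(\ln(1/s)\big)^{\kappa}.$$

**Remark 1.** The ETM (25) of [1] may read both unquantized signals, and such ETMs are not covered in general. However, before step $k_0$ the proof uses only finiteness of the alphabets, and afterwards $|\eta|\le c_1b$. The lower bound thus extends to any ETM that fires at every sample whenever $|\eta|\le cb$, provided the resulting time-triggered encoders satisfy Assumption 2. That ETM has this firing property when its error function dominates the zoom parameter, its threshold is proportional to $|\eta|^2$, and the quantizer range covers the references.

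**Remark 2.** Convexity is a real restriction. Binning codes, such as those of Körner and Marton [9], give one symbol to many distant regions. Theorem 1 makes no claim about them.

Compared with [1], [5], [6], which give sufficient conditions for much more general systems, Theorem 1 gives the best achievable order of the error for a specific class. The synchronization error estimates in [10] concern a particular family of coders. Multiplicative uncertainty resembling (4) is studied in [11], where the encoder observes the regulated variable and the effect is a higher critical rate. Here neither encoder observes $\eta$, and an error floor remains at every rate. The choice between refining an old sample and starting a new one, which underlies Subsection V-B, was studied in [12] for estimating an autoregressive process. To our knowledge, neither the law (9) nor the positivity of the floor for convex-cell encoders with unlimited memory has appeared before.

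## VI. Numerical Example

Consider one uncoupled robot arm of the type used in [1],
$$\ddot q=-a\sin q+u,\qquad a=1.962,$$
operated near $q_0=3\pi/4$. After shifting the state and input, it has the form (1) with
$$g(q)=-a\big[\sin(q_0+q)-\sin q_0-q\cos q_0\big],\qquad g''(0)=a\sin q_0\ne0 .$$
The eigenvalues of $F$ are $\pm\lambda$, where $\lambda=\sqrt{-a\cos q_0}\approx1.178$. They are real and distinct, so Assumption 1 holds for every $T>0$. The condition $R>\lambda$ means a rate above approximately $1.70$ bits per second.

Table I evaluates the exponent in Theorem 1. It involves no simulation.

**Table I. Optimal power of $b$ in the residual error**

| Smaller rate (bits/s) | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| $\rho$ | 1.18 | 2.35 | 4.71 | 9.42 |
| $\rho+1/\rho-1$ | 1.03 | 1.78 | 3.92 | 8.52 |

A residual error $O(b^2)$ is attainable exactly when $\rho>(3+\sqrt5)/2$, which is about $4.45$ bits per second. At equality the logarithm in (9) rules it out. Changing the fixed sampling period, or adding finite rate to the faster network, affects only the constants.

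## VII. Conclusions

We determined the optimal residual tracking error, up to constant factors at small amplitude, for separate convex-cell encoders and companion-form plants with one unstable mode and a nondegenerate position nonlinearity. Within this class, no choice of memory, zooming, local triggering or controller removes the residual term, and periodic successive refinement attains its optimal order. The optimal order for several unstable modes, and for encoders that hear each other's symbols, remains open.
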